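# Complex Bootstrap Optimization: Uniform Safety for Polynomial Constraints at a Radius Independent of the Parameter Dimension under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a layered design, an estimation layer hands a description of its uncertainty to an optimization layer. This description is usually a set that covers the true parameter, so its radius grows like $\sqrt p$ in dimension $p$. We show that covering the parameter is unnecessary, even when the constraints are nonconvex and the decision is optimized on the same data. We add one bootstrap error to the least squares estimate as its *imaginary* part, and robustify over a small complex ball around the result. Consider a fixed design with $n\ge 2p$ observations and Gaussian noise, and a polynomial constraint of degree $D$ that the decision enters through $d$ real numbers. A radius of order $\sqrt{d\log(2dD)+\log(1/\delta)}$ standard errors makes all robustly feasible decisions safe with probability $1-\delta$, whatever the value of $p$. The dependence on $d$ and $D$ is optimal for balls when $D\ge\max(d,2)$ and $p\ge dD$. A real set chosen without reference to the constraint needs width of order $\sqrt p$ already for quadratic constraints. Light-tailed non-Gaussian noise adds a term of order $p/\sqrt{n\delta}$, up to logarithms, when the leverages are balanced. For linear plants, one set certifies stability simultaneously for all linear time-invariant controllers of every order.

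## 1. Introduction

A controller or planner built from data works in layers. One layer estimates a parameter, and the next optimizes a decision subject to constraints that depend on it. Passing only the estimate is unsafe, because the optimizer exploits its errors. Passing a confidence region is safe but expensive, because every estimated parameter enlarges the region. A network model may have thousands of parameters and only a few actuators and sensors. Must the design pay for all of those parameters?

Summers and Kamgarpour [1] posed the interface problem for a regression layer feeding an optimization layer. They placed a Wasserstein ball around bootstrap estimates and treated constraints affine in the parameter. They noted that their radius deteriorates with the dimension and can be far larger than needed. Constraints such as closed-loop stability are neither affine nor convex in the parameter. For these, the standard finite-sample guarantees use sets that cover the true plant [2], and the conservatism of such sets is well known [3]. Bootstrapped designs such as [4] do not carry a guarantee of this kind. Randomized robust control [5] has sample sizes governed by the decision dimension, but it samples from a given distribution of plants, whereas here the plant is fixed and unknown. Validation [6] needs held-out data, and geometric tests of a fixed nonlinear hypothesis [7] need curvature bounds.

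We build on two earlier ideas. Stefanski [8] observed that adding imaginary Gaussian noise removes the bias of analytic functions of a Gaussian estimate. Klartag [9] proved that a complex Gaussian vector lies within a dimension-free distance of any complex hypersurface through its mean. Together they handle one equation fixed in advance, and we claim no novelty for that case.

An optimizer, however, selects its equation from a continuum after seeing the data. Applying Klartag's theorem to all coefficients at once gives a radius of order $\binom{D+d}{d}^{1/2}$. A direct covering argument is obstructed because zero sets can be extremely sensitive to the decision. We replace $\binom{D+d}{d}$ by $d\log(2dD)$.

The contributions are as follows.

1. We prove a finite-sample bound that holds simultaneously over a $d$-parameter family of polynomial constraints. It assumes a fixed design with $n\ge2p$. Its constants are explicit, and for Gaussian noise it does not involve $p$. The main tool is a new lemma on random rational functions, whose exponent is linear in $d$.
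2. In the Gaussian model, we show that a real set cannot do the same and that the $\sqrt{d\log D}$ term is necessary for balls. For a fixed decision, we show that the complex interface nearly matches any valid test, given six times its data.
3. We obtain a safety guarantee for the optimizer, and a stability guarantee for all linear time-invariant controllers of an affinely parametrized plant. When the state matrix is unstructured, checking a controller is exactly an $H_\infty$ norm computation.
4. We analyze a plant with $n_x$ states that is certified from $O(n_x\log n_x)$ experiments. Spectral-norm confidence balls need order $n_x^2$ experiments, and confidence ellipsoids need order $n_x^3$.

Section 2 describes the interface. Section 3 gives the finite-sample bound and its optimality. Section 4 derives the safety guarantees and the reformulation. Section 5 works out the example, and Section 6 concludes. The longer proofs are in the Appendix.

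## 2. A Complex Interface Between Data and Decisions

### 2.1 The Regression Layer

We observe
$$y=X\beta+\varepsilon ,$$
where $X\in\mathbb R^{n\times p}$ is fixed, has full column rank, and $n\ge 2p$.

**Assumption 1.** The entries of $\varepsilon$ are iid from an unknown law $F$ with mean zero and variance $\sigma^2>0$. For $\ell=\lceil\ln n\rceil$, they satisfy $(\mathbb E|\varepsilon_1|^{2\ell})^{1/(2\ell)}\le\kappa$.

The $\alpha$-sub-exponential tails assumed in [1] give $\kappa=O((\ln n)^{1/\alpha})$.

Put $S=(X^TX)^{-1/2}$ and $U=XS$. The least squares estimate is $\hat\beta=\beta+SU^T\varepsilon$. The leverage $h_i$ is the squared norm of row $i$ of $U$. We write $H=(\sum_i h_i^2)^{1/2}$, which is of order $p/\sqrt n$ when the leverages are comparable.

### 2.2 Optimization with Polynomial Safety Constraints

Let $f(b,\theta)$ be a polynomial with complex coefficients in $b\in\mathbb C^p$ and $\theta\in\mathbb R^d$. We say that it has *degree $D$* if its total degree in $b$ and its total degree in $\theta$ are both at most $D$. Throughout, $d,D\ge1$.

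Given such polynomials $f_1,\dots,f_m$, the decision layer would like to solve
$$\begin{aligned}&\text{minimize}&& J(x),\quad x\in\mathcal X\\ &\text{subject to}&& f_j(\beta,\theta)\ne0\quad\text{for all }\theta\in\Theta_j(x),\quad j=1,\dots,m.\end{aligned}\tag{1}$$
The objective $J$, the decision space $\mathcal X$ and the sets $\Theta_j(x)\subseteq\mathbb R^d$ are arbitrary. A point $\theta$ is a possible witness of failure. This form covers the following constraints.

- A polynomial inequality $g(\beta,x)\le0$ is obtained from $f=g-t$ and $\Theta(x)=\{x\}\times(0,\infty)$. The constraints of [1] have $D=1$.
- A polynomial matrix inequality $G(\beta,x)\preceq0$ is obtained in the same way from $f=\det(G-tI)$.
- Closed-loop stability is obtained from a characteristic polynomial. Here $d$ stays small even though $\mathcal X$ is infinite-dimensional (Section 4).

### 2.3 Bootstrapping in the Imaginary Direction

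We resample the residual vector $\hat\varepsilon=y-X\hat\beta$ by rotation, as in rotation tests [10]. Draw $V\in\mathbb R^{n\times p}$ uniformly among matrices with orthonormal columns orthogonal to those of $X$. Form the bootstrap data $y^*=X\hat\beta+UV^T\hat\varepsilon$, and let $\hat\beta^*$ be their least squares estimate. The *complex estimate* is
$$\hat\beta^c=\hat\beta+\mathrm i(\hat\beta^*-\hat\beta)=\beta+S(U+\mathrm iV)^T\varepsilon. \tag{2}$$
For Gaussian noise, the real and imaginary parts of its error are independent and have the same law. The construction does not require $\sigma$.

### 2.4 Complex Uncertainty Sets

The estimation layer passes on the set
$$\mathcal U=\{b\in\mathbb C^p:\ \|S^{-1}(b-\hat\beta^c)\|\le\epsilon\}.$$
In the language of [1], the ambiguity set is an $\infty$-Wasserstein ball around one complex bootstrap atom. The decision layer solves
$$\begin{aligned}&\text{minimize}&& J(x),\quad x\in\mathcal X\\ &\text{subject to}&& f_j(b,\theta)\ne0\quad\text{for all }b\in\mathcal U,\ \theta\in\Theta_j(x),\quad j=1,\dots,m.\end{aligned}\tag{3}$$
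When $\epsilon\ll\sigma\sqrt p$, the set $\mathcal U$ typically contains no real point at all. The question is how small $\epsilon$ can be while (3) still protects the true parameter.

## 3. Finite-Sample Bounds for Complex Bootstrap Sets

The main result says that $\mathcal U$ reproduces the true value of every constraint in the family at once.

**Theorem 1 (Uniform Finite-Sample Bound).** *Let Assumption 1 hold, let $f$ be a fixed polynomial of degree $D$, and let $\delta\in(0,1)$. Suppose $\epsilon\ge\epsilon_1+\epsilon_2+\epsilon_3$, where*
$$\epsilon_1=\sigma\Big(1+4\sqrt{d\ln(10^6dD^4)}\Big),\qquad \epsilon_2=\sigma\sqrt{2\ln(1/\delta)},\qquad \epsilon_3=13\,\kappa H\sqrt{\ell/\delta}.$$
*Then, for every $\beta\in\mathbb R^p$,*
$$\mathbb P\big(\text{for every }\theta\in\mathbb R^d\text{ there is }b\in\mathcal U\text{ with }f(b,\theta)=f(\beta,\theta)\big)\ge1-\delta. \tag{4}$$
*If $F$ is Gaussian, the term $\epsilon_3$ can be omitted.*

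**Remark.** The theorem places no condition on the coefficients, curvature or singularities of $f$. The point $b$ may depend on $\theta$. The quantities $\sigma$ and $\kappa$ can be replaced by upper confidence bounds computed from the same data, provided their failure probability is added to $\delta$. For balanced leverages and fixed $\delta$, the ratio of $\epsilon_3$ to the usual radius $\sigma\sqrt p$ is of order $(\kappa/\sigma)\sqrt{p\ln n/n}$.

The next result shows that leaving $\mathbb R^p$ is essential, and that $\epsilon_1$ has the right order when $D\ge d$. The *mean half-width* of a compact set $\mathcal V\subset\mathbb R^p$ is the average of $\max_{b\in\mathcal V}a^Tb$ over unit vectors $a$. It measures the margin that the set imposes on a typical affine constraint.

**Theorem 2 (Lower Bounds).** *Let $X^TX=I$, $F=N(0,1)$ and $\delta\le1/2$.*

*(a) Let $\mathcal V\subset\mathbb R^p$ be a compact set computed from the data, with mean half-width always at most $\epsilon$. Suppose that $\mathbb P(f(\beta)\le\max_{\mathcal V}f)\ge1-\delta$ for every $\beta$ and every real quadratic $f$. Then $\epsilon^2$ is at least the $(1-\delta)$-quantile of $\chi^2_p$.*

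*(b) Let $D\ge2$ and $p\ge dD$. There is a polynomial $f$ of degree $D$ with the following property. If a complex ball of radius $\epsilon$, with any data-dependent center, satisfies (4) for all $\beta$, then $\epsilon\ge c\sqrt{d\ln D}$. Here $c>0$ is an absolute constant.*

The radius is not the whole cost of the method, because the center has also moved in the imaginary direction. For a fixed decision, this move costs little compared with any other method, provided the constraint is written suitably.

**Proposition 1 (Comparison with Arbitrary Tests).** *Let $X^TX=I$, $F=N(0,\sigma^2)$, $\epsilon=\epsilon_2$ and $\delta\le1/2$. Fix any set of unsafe parameters. Consider any test that observes $N(\beta,6\sigma^2I)$ and declares safety with probability at most $\delta$ at each unsafe $\beta$. There is an entire function $\Psi$ such that the robust check $\max_{\mathcal U}|\Psi|<1-\delta$ passes*

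- *with probability at most $\delta$ at each unsafe $\beta$, and*
- *with probability at least $1-4\sqrt\delta$ at each $\beta$ where the test declares safety with probability at least $1-\delta$.*

These results have practical limits. The numerical constants in Theorem 1 have not been optimized. The design must be fixed, or independent of the noise, so a single closed-loop trajectory is not covered. For general polynomials, problem (3) may be computationally hard.

## 4. Uniform Safety Guarantee and Exact Reformulation

**Corollary 1 (Safety of the Optimizer).** *Let Assumption 1 hold, and choose $\epsilon$ as in Theorem 1 with $\delta/m$ in place of $\delta$. With probability at least $1-\delta$, every feasible point of (3) is feasible for (1).*

*Proof.* Apply (4) to each $f_j$. If $f_j(\beta,\theta)=0$ for some $\theta\in\Theta_j(x)$, then $f_j(b,\theta)=0$ for some $b\in\mathcal U$. So $x$ is infeasible for (3). ∎

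The guarantee therefore holds for any solver and any amount of tuning, with no data held out.

Now consider the plant
$$x_{t+1}=A(\beta)x_t+B(\beta)u_t,\qquad y_t=C(\beta)x_t,$$
with $n_x$ states, $n_u$ inputs and $n_y$ outputs. The three matrices are affine in the parameter.

**Theorem 3 (All Controllers at Once).** *Let Assumption 1 hold, and choose $\epsilon$ as in Theorem 1 with $d=2n_un_y+2$ and $D=2n_x$. With probability at least $1-\delta$, the following holds for all linear time-invariant controllers of every finite order. Each closed-loop pole of the true plant is a closed-loop pole of some plant in $\mathcal U$. In particular, every controller that stabilizes all plants in $\mathcal U$ stabilizes the true plant.*

*Proof.* Apply Theorem 1 to
$$f(b,\theta)=\det\big(\lambda I-A(b)-B(b)\Gamma C(b)\big),\qquad\theta=(\lambda,\Gamma)\in\mathbb C\times\mathbb C^{n_u\times n_y}.$$
Take a controller with state matrix $A_K$ and transfer function $K$, and let $M_K(b)$ be the closed-loop matrix. If $\lambda$ is not an eigenvalue of $A_K$, then
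$$\det(\lambda I-M_K(b))=\det(\lambda I-A_K)\,f\big(b,(\lambda,K(\lambda))\big).$$
On the event in (4), each such $\lambda$ therefore has a point $b\in\mathcal U$ with $\det(\lambda I-M_K(b))=\det(\lambda I-M_K(\beta))$. Since $\mathcal U$ is compact, the same holds for the remaining $\lambda$ by taking limits. Now let $\lambda$ be a true closed-loop pole. ∎

For Gaussian noise, the radius is $O\big(\sigma\sqrt{n_un_y\ln(2n_xn_un_y)+\ln(1/\delta)}\big)$. It involves neither $p$ nor the order of the controller.

Two cases of the robust constraint have simple finite forms. First, let $g(b,x)=a(x)^Tb+c(x)$, with $a$ and $c$ real and affine. Then
$$\max_{b\in\mathcal U}\operatorname{Re}g(b,x)=g(\hat\beta,x)+\epsilon\|Sa(x)\|,$$
so the usual second-order cone constraint suffices.

Second, suppose that $B$ and $C$ are known and all entries of $A$ are estimated from experiments $x_t^+=Ax_t+\varepsilon_t$. Let $\Lambda=\sum_tx_tx_t^T$, and let $\hat A^c$ be the complex estimate. Then
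$$\mathcal U=\{\hat A^c+\Delta\Lambda^{-1/2}:\|\Delta\|_F\le\epsilon\}.$$

**Proposition 2 (Exact Reformulation; complex stability radius [11]).** *In the second case, let $M$ be the closed-loop matrix of a controller with $\hat A^c$, and let $E$ embed the plant state in the closed-loop state. The controller stabilizes all plants in $\mathcal U$ if and only if $M$ is stable and*
$$\epsilon\,\max_{|\lambda|=1}\big\|\Lambda^{-1/2}E^T(\lambda I-M)^{-1}E\big\|<1 .$$

The formula in [11] is stated for the spectral norm of $\Delta$. It applies here because a smallest destabilizing complex perturbation can be taken of rank one.

## 5. An Analytical Example

Let $n_x\ge2$ and $\eta\in(0,1)$, and take
$$A=\operatorname{diag}(1-\eta,\,2,\,0,\dots,0),\qquad B=C^T=e_2 .$$
The plant has one unstable mode, and one slow mode that the input cannot reach. The designer knows $B$ and $C$ but none of the $n_x^2$ entries of $A$. There are $T$ experiments, with $\Lambda=TI$ and standard Gaussian noise. We use $\epsilon=\epsilon_1+\epsilon_2$, with $d$ and $D$ as in Theorem 3.

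**Proposition 3.** *There is an absolute constant $C_0$ such that the following holds for $\delta\le1/2$. If*
$$T\ge C_0\big(n_x+\eta^{-2}\ln(n_x/\delta)\big),$$
*then with probability at least $1-\delta$ the feedback $u=-2y$ stabilizes all plants in $\mathcal U$.*

So the robust stabilization problem is feasible with high probability, and by Theorem 3 all of its solutions are safe.

Compare this with real confidence sets, for fixed $\delta$ and $n_x\to\infty$. Replacing the first row of the real estimate by $e_1^T$ gives a plant with an uncontrollable pole at $1$. With probability tending to one, this plant is within $\eta+(1+o(1))\sqrt{n_x/T}$ of the estimate, in both the Frobenius and the spectral norm.

The confidence ellipsoid is a Frobenius ball of radius $(1+o(1))n_x/\sqrt T$. A spectral-norm confidence ball, the type used in [2], has radius at least $(2+o(1))\sqrt{n_x/T}$. Each set contains the unstabilizable plant unless $T$ has at least the order shown below.

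| Interface | Order of $T$ | At $\eta=n_x^{-1/2}$ |
|---|---|---|
| Confidence ellipsoid (necessary) | $n_x^2/\eta^2$ | $n_x^3$ |
| Spectral-norm ball (necessary) | $n_x/\eta^2$ | $n_x^2$ |
| Complex bootstrap set (sufficient) | $n_x+\ln(n_x)/\eta^2$ | $n_x\ln n_x$ |
| Any certificate (necessary) | $1/\eta^2$ | $n_x$ |

The last row holds, for $\delta<1/4$, because any certificate must distinguish $A_{11}=1-\eta$ from $A_{11}=1$.

## 6. Conclusions

An uncertainty set need not contain the parameter. It is enough that it reproduces the values of the constraints, and a small complex ball around a bootstrapped estimate does so for a whole polynomial family at once. In Gaussian regression, the radius is set by the dimension through which the decision acts and by the logarithm of the degree. Real sets chosen without reference to the constraint cannot achieve this. It remains open whether the $\ln d$ in the radius is needed, and how to treat data collected in closed loop.

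## Appendix

We write $\gamma$ for the standard Gaussian measure on $\mathbb C^p=\mathbb R^{2p}$, and $\nabla g=(\partial g/\partial z_j)_j$ for the holomorphic gradient. Vector norms are Euclidean.

We use two standard forms of Gaussian concentration [12]. For Borel sets $\mathcal A$ and $\mathcal A'$,
$$\gamma(\mathcal A)\gamma(\mathcal A')\le\exp\big(-\operatorname{dist}(\mathcal A,\mathcal A')^2/4\big). \tag{5}$$
If $\Phi$ is 1-Lipschitz and $\gamma(\Phi>t)\le1/2$, then for $s\ge0$,
$$\gamma(\Phi>t+s)\le\tfrac12e^{-s^2/2}. \tag{6}$$

We also use the codimension-one case of Klartag's results.

**Theorem 4 (Theorem 3.3 and Corollary 1.2 of [9]).** *Let $g:\mathbb C^p\to\mathbb C$ be holomorphic, with $g(0)=0$.*

*(a) Suppose $0$ is a regular value of $g$. Then $\gamma$ is the law of $a+\zeta c$, where $a,c\in\mathbb C^p$ are random vectors with $g(a)=0$ and $\|c\|\le1$, and $\zeta$ is an independent standard Gaussian in $\mathbb C=\mathbb R^2$.*

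*(b) For $s>0$, we have $\gamma\big(\operatorname{dist}(z,g^{-1}(0))>s\big)\le e^{-s^2/2}$.*

The proof of Theorem 1 has three steps. Lemma 1 gives a low-degree certificate that a point is near a zero set. Lemmas 2 and 3 find a large set of values of $\theta$ on which the certificate holds simultaneously with a probability that is not too small. Inequality (5) then turns this into a bound for all $\theta$.

**Lemma 1.** *Let $g$ be a polynomial on $\mathbb C^p$ of degree at most $D$.*

*(a) If $\|\nabla g(z)\|\ge D|g(z)|$, then $g$ has a zero within distance $1$ of $z$.*

*(b) If $g(0)=0$, then $\gamma(\|\nabla g\|\ge2D|g|)\ge1/(208D^3)$.*

*Proof.* (a) We may assume $g(z)\ne0$. Restrict $g$ to the complex line through $z$ in the unit direction $\overline{\nabla g(z)}/\|\nabla g(z)\|$. This gives a polynomial $h$ with $|h'(0)/h(0)|\ge D$. It has at most $D$ roots $\zeta_j$, and $h'(0)/h(0)=-\sum_j1/\zeta_j$. Hence some $|\zeta_j|\le1$.

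(b) Suppose first that $0$ is a regular value. In Theorem 4(a), condition on $(a,c)$ and put $h(\zeta)=g(a+\zeta c)$. Then $h(0)=0$ and $|h'(\zeta)|\le\|\nabla g(a+\zeta c)\|$.

Fix $s\le1/(4D)$, and let $M$ be the maximum of $|h'|$ on the circle $|\zeta|=s$. By the maximum principle, $|h|\le sM$ on this circle. By Bernstein's inequality, $|h'|\ge M/2$ on an arc of angle $1/D$. On that arc, $|h'|\ge|h|/(2s)\ge2D|h|$. The law of $\zeta$ is rotation invariant, so the required probability is at least
$$\frac{1-e^{-1/(32D^2)}}{2\pi D}\ge\frac1{66\pi D^3}\ge\frac1{208D^3}.$$

The case $g\equiv0$ is trivial. Any other $g$ is nonconstant and has finitely many critical values. Choose $a_k\to0$ such that each $g(a_k)$ is a regular value, and apply the bound to $g(\cdot+a_k)-g(a_k)$. The inequality defining the event is preserved under pointwise limits, so the reverse Fatou lemma gives the bound for $g$. ∎

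The next lemma is the normalization of Tyler [13] and Forster [14], in the form we need.

**Lemma 2.** *Let $\mu$ be an absolutely continuous probability measure on $\mathbb R^d$, let $L\ge1$, and put $N=\binom{L+d}{d}$. There is a basis $q_1,\dots,q_N$ of the real polynomials of degree at most $L$ such that the unit vectors $k_\theta=q(\theta)/\|q(\theta)\|$ satisfy*
$$\int k_\theta k_\theta^T\,d\mu(\theta)=I/N .$$

*Proof.* Let $v_\theta$ be the normalized vector of monomials. For each unit vector $a$, the set $\{\theta:a^Tv_\theta=0\}$ is $\mu$-null. By compactness, there is $c\in(0,1]$ such that $\mu(|a^Tv_\theta|<c)\le1/(2N)$ for all unit $a$.

Consider $\mathcal J(Q)=\int\ln(v_\theta^TQv_\theta)\,d\mu$ on positive definite matrices of determinant one. If $Q$ has largest eigenvalue $\lambda$, its smallest eigenvalue is at least $\lambda^{-(N-1)}$. Hence
$$\mathcal J(Q)\ge2\ln c+\Big(1-\frac1{2N}\Big)\ln\lambda-\frac{N-1}{2N}\ln\lambda=2\ln c+\tfrac12\ln\lambda .$$
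So $\mathcal J$ has a minimizer $Q$. Let $q$ be $Q^{1/2}$ times the vector of monomials. Differentiating along $Q^{1/2}e^{tW}Q^{1/2}$ gives $\int k_\theta^TWk_\theta\,d\mu=0$ for every symmetric $W$ of trace zero. This is the claim. ∎

The following lemma is the central step. For exact sign conditions, statements of this kind go back to Alon et al. [15]. Versions with polynomial dependence on the degree, and constants depending on the dimension, appear in [16]. We allow a gap between two thresholds, and obtain an explicit exponent that is linear in $d$. The proof uses a low-rank property of multiplication operators that is familiar from orthogonal polynomials [17], together with the Welch bound [18].

**Lemma 3.** *Let $(u,v)$ be a random pair of real polynomials on $\mathbb R^d$ of degree at most $\Delta\ge1$. Assume that, almost surely, $0\le u\le v$ everywhere and $v\not\equiv0$. Suppose that for some $\rho>0$,*
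$$\mathbb P\big(2u(\theta)\ge v(\theta)\big)\ge\rho\quad\text{for every }\theta .$$
*Let $L\ge2304\,d\Delta/\rho$ be an integer. Then, for every absolutely continuous probability measure $\mu$ on $\mathbb R^d$, there is a deterministic closed set $\mathcal C$ such that*
$$\mu(\mathcal C)\ge\tfrac14L^{-3d}\qquad\text{and}\qquad\mathbb P\big(4u\ge v\text{ everywhere on }\mathcal C\big)\ge\rho/2 .$$

*Proof.* Take $N$, $q$ and $k_\theta$ from Lemma 2. For $w\in\mathbb R^d$, define
$$\mathcal C_w=\{\theta:|k_w^Tk_\theta|\ge1/2\}.$$
We show that one of these sets works.

*Step 1: oscillation on $\mathcal C_w$.* Fix a realization $(u,v)$. Put $r=u/v\in[0,1]$ wherever $v\ne0$, which is $\mu$-almost everywhere. Let
$$R=N\int r(\theta)\,k_\theta k_\theta^T\,d\mu(\theta),\qquad\text{so that}\quad 0\preceq R\preceq I .$$

Identify $a\in\mathbb R^N$ with the polynomial $a^Tq$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the subspace $\{v\psi:\deg\psi\le L-\Delta\}$. Multiplication by $v$ is injective, so
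$$\frac{\operatorname{tr}\Pi}{N}=1-\prod_{j=1}^d\frac{L-\Delta+j}{L+j}\le\frac{d\Delta}{L}. \tag{7}$$

Suppose $a$ represents $v\psi$ and $a'$ represents $u\psi$, where $\deg\psi\le L-\Delta$. Then $r(\theta)\,a^Tk_\theta=a'^Tk_\theta$ whenever $v(\theta)\ne0$. Integrating against $Nk_\theta$ gives $Ra=a'$.

Consequently, for *every* $\theta$ with $v(\theta)\ne0$, the vector
$$\xi_\theta=(R-r(\theta)I)k_\theta$$
is orthogonal to all such $a$. Thus $\xi_\theta=\Pi\xi_\theta$, and also $\|\xi_\theta\|\le1$.

Since $R$ is symmetric, whenever $v(w)v(\theta)\ne0$ we have
$$(r(w)-r(\theta))\,k_w^Tk_\theta=k_w^T\xi_\theta-\xi_w^Tk_\theta .$$
The first term on the right has absolute value at most $\|\Pi k_w\|$. The second has absolute value at most $\|\Pi\xi_w\|\le\|\Pi Rk_w\|+\|\Pi k_w\|$. Neither bound involves $\theta$. Setting $e(w)=2\|\Pi k_w\|+\|\Pi Rk_w\|$, we obtain
$$|r(\theta)-r(w)|\le2e(w)\qquad\text{for all }\theta\in\mathcal C_w\text{ with }v(w)v(\theta)\ne0. \tag{8}$$

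By Lemma 2, $\int\|\Pi k_w\|^2d\mu=\operatorname{tr}\Pi/N$ and $\int\|\Pi Rk_w\|^2d\mu\le\operatorname{tr}\Pi/N$. With (7), this gives
$$\int e(w)^2\,d\mu(w)\le\frac{9d\Delta}{L}\le\frac{\rho}{256}. \tag{9}$$

*Step 2: good centers.* Now let $(u,v)$ be random. Call $w$ *good* if $\mathbb P(v(w)=0)=0$ and $\mathbb E\,e(w)^2\le\rho/128$. By Fubini's theorem, (9) and Markov's inequality, the good points have $\mu$-measure at least $1/2$.

For a good $w$, we have $\mathbb P(e(w)>1/8)\le\rho/2$. So with probability at least $\rho/2$, both $r(w)\ge1/2$ and $e(w)\le1/8$. On this event, (8) gives $4u\ge v$ at all points of $\mathcal C_w$ where $v\ne0$. Where $v=0$, the inequality is trivial.

*Step 3: a good center with a large set.* Let $\nu$ be $\mu$ conditioned on the good points, and put $j=dL$. The entries of $q(\theta)^{\otimes j}$ are polynomials of degree at most $jL$. Hence the unit vectors $k_\theta^{\otimes j}$ span a space of dimension at most $(jL+1)^d\le L^{3d}$.

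Their second-moment matrix under $\nu$ therefore has trace one and rank at most $L^{3d}$. Its squared Frobenius norm is thus at least $L^{-3d}$, that is,
$$\iint(k_w^Tk_\theta)^{2j}\,d\nu(\theta)\,d\nu(w)\ge L^{-3d}.$$
Pairs with $\theta\notin\mathcal C_w$ contribute at most $4^{-dL}\le\frac12L^{-3d}$. So some good $w$ has $\nu(\mathcal C_w)\ge\frac12L^{-3d}$, and hence $\mu(\mathcal C_w)\ge\frac14L^{-3d}$. ∎

We can now prove the uniform form of Klartag's inequality that underlies Theorem 1.

**Proposition 4 (Uniform Tube Inequality).** *Let $g(z,\theta)$ have degree $D$, with $g(0,\theta)=0$ for all $\theta\in\mathbb R^d$. Define*
$$\Phi_\theta(z)=\operatorname{dist}\big(z,\{g(\cdot,\theta)=0\}\big),\qquad\Phi(z)=\sup_\theta\Phi_\theta(z),$$
*and put $t_0=1+4\sqrt{d\ln(10^6dD^4)}$. Then $\Phi$ is 1-Lipschitz, and*
$$\gamma(\Phi>t_0+s)\le\tfrac12e^{-s^2/2}\qquad\text{for all }s\ge0 .$$

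*Proof.* Each $\Phi_\theta$ is 1-Lipschitz and at most $\|z\|$, so the same holds for $\Phi$. By (6), it suffices to show that $\gamma(\Phi>t)\ge1/2$ implies $t\le t_0$. Assume that $\gamma(\Phi>t)\ge1/2$ for some $t>1$. In particular, $g\not\equiv0$.

The set $\{(z,\theta):\Phi_\theta(z)>t\}$ is open, because it consists of the pairs for which $g(\cdot,\theta)$ has no zero on a compact ball around $z$. Write it as a countable union of products $O_j\times O_j'$ of open balls. For $z$ with $\Phi(z)>t$, let $j(z)$ be the first index with $z\in O_j$. Draw $z$ from $\gamma$ conditioned on $\{\Phi>t\}$, and then draw $\theta$ uniformly from $O'_{j(z)}$. The law $\mu$ of this $\theta$ is absolutely continuous.

For $z'\sim\gamma$, consider the random real polynomials
$$u(\theta)=\|\nabla_zg(z',\theta)\|^2,\qquad v(\theta)=u(\theta)+4D^2|g(z',\theta)|^2 .$$
They have degree at most $\Delta=2D$, and $v\not\equiv0$ almost surely. Lemma 1(b) gives the hypothesis of Lemma 3 with $\rho=1/(208D^3)$. Since $2304\cdot2\cdot208<10^6$, we may take $L=10^6dD^4$.

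Let $\mathcal C$ be the set given by Lemma 3 for $\mu$, and define
$$\mathcal A=\{z:\Phi(z)>t,\ O'_{j(z)}\cap\mathcal C\ne\emptyset\},\qquad\mathcal A'=\{z':4u\ge v\text{ on }\mathcal C\}.$$
Then $\gamma(\mathcal A)\ge\mu(\mathcal C)/2\ge L^{-3d}/8$ and $\gamma(\mathcal A')\ge1/(416D^3)$. Hence $\gamma(\mathcal A)\gamma(\mathcal A')\ge L^{-4d}$.

Take $z\in\mathcal A$ and $z'\in\mathcal A'$. Some $\theta\in\mathcal C$ has $\Phi_\theta(z)>t$. For this $\theta$, the inequality $4u\ge v$ gives $\|\nabla_zg(z',\theta)\|\ge D|g(z',\theta)|$. So $\Phi_\theta(z')\le1$ by Lemma 1(a), and therefore $\|z-z'\|\ge t-1$.

Inequality (5) now gives $(t-1)^2/4\le4d\ln L$, which is $t\le t_0$. ∎

For non-Gaussian noise we need a coupling. We follow the martingale embedding method of [19].

**Lemma 4.** *Under Assumption 1, the vector $[U\ V]^T\varepsilon$ can be coupled with $\xi\sim N(0,\sigma^2I_{2p})$ so that*
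$$\mathbb E\big\|[U\ V]^T\varepsilon-\xi\big\|^2\le81\,\ell\kappa^2H^2 .$$

*Proof.* Condition on $V$. Let $w_i$ be the rows of $[U\ V]$, and put $\bar H^2=\sum_i\|w_i\|^4$. Then $\sum_iw_iw_i^T=I$ and $\bar H^2\ge4p^2/n$.

By Skorokhod's embedding, $\varepsilon_i=B_i(\tau_i)$ for independent Brownian motions $B_i$, where $\tau_i$ is the exit time from an independent random interval $(-a,b)$. We have $\mathbb E\tau_i=\sigma^2$. Given $(a,b)$, Kac's moment formula and convexity give
$$\mathbb E[\tau_i^\ell\mid a,b]\le\ell!\,ab\Big(\frac{a+b}2\Big)^{2\ell-2}\le\ell!\,ab\,\frac{a^{2\ell-1}+b^{2\ell-1}}{a+b}=\ell!\,\mathbb E[\varepsilon_i^{2\ell}\mid a,b].$$
Thus $\|\tau_i\|_{L^\ell}\le\ell\kappa^2$.

Put $\pi_t=\mathbb P(\tau_1>t)$ and $M_t=\sum_i1\{\tau_i>t\}w_iw_i^T$, so that $\mathbb EM_t=\pi_tI$. On an enlarged probability space there is a Brownian motion $\tilde B$ with
$$\sum_iw_i\varepsilon_i=\int_0^\infty M_t^{1/2}\,d\tilde B_t .$$
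Set $\xi=\int_0^\infty\sqrt{\pi_t}\,d\tilde B_t$, which has law $N(0,\sigma^2I)$. By the Itô isometry, the mean squared distance is $\int_0^\infty\mathbb E\|M_t^{1/2}-\sqrt{\pi_t}I\|_F^2\,dt$.

The integrand is at most $\mathbb E\|M_t-\pi_tI\|_F^2/\pi_t\le\bar H^2$. It is also at most $4p\pi_t$. Use the first bound up to $t_1=e\ell\kappa^2$ and the second afterwards. Since
$$\int_{t_1}^\infty\pi_t\,dt\le t_1\,\mathbb E(\tau_1/t_1)^\ell\le t_1/n,$$
the total is at most $2e\ell\kappa^2\bar H^2$.

It remains to average over $V$. The fourth power of the norm of row $i$ of $V$ has mean
$$(1-h_i)^2\frac{p(p+2)}{(n-p)(n-p+2)} .$$
These means sum to at most $6p^2/n\le6H^2$. Hence $\mathbb E\bar H^2\le14H^2$, and the claim follows from $28e<81$. ∎

*Proof of Theorem 1.* Apply Proposition 4 to
$$g(z,\theta)=f(\beta+\sigma Sz,\theta)-f(\beta,\theta),$$
and put $Z=(U+\mathrm iV)^T\varepsilon/\sigma$. By (2), the event in (4) is exactly $\{\sigma\Phi(Z)\le\epsilon\}$.

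If $F$ is Gaussian, then $Z\sim\gamma$, and $\sigma\Phi(Z)\le\epsilon_1+\epsilon_2$ except with probability $\delta/2$.

In general, Lemma 4 and Markov's inequality give $Z'\sim\gamma$ with $\sigma\|Z-Z'\|\le9\kappa H\sqrt{2\ell/\delta}\le\epsilon_3$, except with probability $\delta/2$. Since $\Phi(Z)\le\Phi(Z')+\|Z-Z'\|$, the result follows. ∎

*Proof of Theorem 2.* In both parts, give $\beta$ the prior $N(0,s^2I)$. Its posterior is Gaussian with covariance $(1+s^{-2})^{-1}I$. We bound the posterior probability of success and then let $s\to\infty$.

(a) Taking $f(b)=-\|b-\beta\|^2$ shows that $\mathbb P(\beta\in\mathcal V)\ge1-\delta$ for every $\beta$. By Urysohn's inequality, the volume of $\mathcal V$ is at most that of a ball of radius $\epsilon$. Among sets of that volume, the ball around the posterior mean has the largest posterior mass. Hence $\mathbb P(\chi_p^2\le\epsilon^2)\ge1-\delta$.

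(b) Label $dD$ coordinates of $b$ as $b_{lj}$, with $l\le d$ and $j\le D$. Let $\psi_1,\dots,\psi_D$ be the Lagrange polynomials for the nodes $1,\dots,D$, and put
$$f(b,\theta)=\sum_{l,j}\psi_j(\theta_l)\,b_{lj}.$$
If the ball has center $a$, the event in (4) implies
$$\max_{\theta\in\{1,\dots,D\}^d}\Big|\sum_l(\beta-\operatorname{Re}a)_{l\theta_l}\Big|\le\epsilon\sqrt d .$$
This confines $\beta$ to a translate of a symmetric convex set. By Anderson's inequality, the same bound holds with probability at least $1/2$ for a standard Gaussian array $(g_{lj})$.

A single $\theta$ gives $\epsilon\ge2/3$. Moreover, $\sum_l\max_jg_{lj}$ has mean at least $c'd\sqrt{\ln D}$ for an absolute $c'>0$, and variance at most $d$. A median is within one standard deviation of the mean, so $\epsilon\ge c'\sqrt{d\ln D}-1$. The two bounds together give the claim. ∎

*Proof of Proposition 1.* Let $\varphi:\mathbb R^p\to[0,1]$ be the test, and put $\tau^2=6\sigma^2$. For standard Gaussian $g$, define
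$$\Psi(b)=\mathbb E[1-\varphi(b+\tau g)].$$
This function extends to an entire function. At an unsafe $\beta$ we have $\Psi(\beta)\ge1-\delta$. By Theorem 4(b), $\Psi$ takes this value on $\mathcal U$ with probability at least $1-\delta$. This proves the first claim.

Now suppose $\Psi(\beta)\le\delta$. Let $c_\alpha$ be the orthonormal Hermite coefficients of $g\mapsto1-\varphi(\beta+\tau g)$. Then $\Psi(\beta+w)=\sum_\alpha c_\alpha(w/\tau)^\alpha/\sqrt{\alpha!}$. If $w$ is a circular complex Gaussian with $\mathbb E|w_j|^2=\tau^2$, this gives Bargmann's isometry [20]:
$$\mathbb E|\Psi(\beta+w)|^2=\sum_\alpha c_\alpha^2=\mathbb E(1-\varphi)^2\le\delta .$$

Write $w=(\hat\beta^c-\beta)+w'$, where $w'$ is independent and $\mathbb E|w'_j|^2=4\sigma^2$. Applying the Cauchy–Schwarz inequality to the Taylor series at $\hat\beta^c$ gives
$$|\Psi(\hat\beta^c+v)|^2\le e^{\|v\|^2/(4\sigma^2)}\,\mathbb E_{w'}|\Psi(\hat\beta^c+w')|^2 .$$
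For $\|v\|\le\epsilon_2$, the exponential factor is at most $\delta^{-1/2}$. So $\mathbb E\max_{\mathcal U}|\Psi|^2\le\sqrt\delta$, and Markov's inequality gives the second claim. ∎

*Proof of Proposition 3.* Put $s=T^{-1/2}$. The closed-loop matrices are
$$\operatorname{diag}(1-\eta,0,\dots,0)+sG+\Delta,\qquad\|\Delta\|_F\le s\epsilon,\qquad G=\begin{pmatrix}g_0&g_1^T\\g_2&G_3\end{pmatrix},$$
where $G$ has independent standard complex Gaussian entries and $g_0$ is a scalar. We have $\epsilon=O(\sqrt{\ln(n_x/\delta)})$. For large $C_0$, it follows that $s\epsilon\le1/8$, and that $s\|G\|\le1/8$ with probability at least $1-\delta/2$. We work on this event.

Let $|\lambda|\ge1$. The lower right block of $\lambda I$ minus the closed-loop matrix has an inverse of norm at most $4/3$. By the resolvent identity, its Schur complement equals
$$\lambda-(1-\eta)-sg_0-s^2\sum_{k\ge0}\lambda^{-k-1}g_1^T(sG_3)^kg_2+O(s\epsilon),$$
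uniformly in $\lambda$ and $\Delta$.

The vector $g_1$ is independent of $v_k=(sG_3)^kg_2$. By a union bound, with probability at least $1-\delta/2$ we have $|g_0|\le C_1\sqrt{\ln(1/\delta)}$ and
$$|g_1^Tv_k|\le C_1\|v_k\|\sqrt{k+\ln(1/\delta)}\qquad\text{for all }k\ge0,$$
where $C_1$ is an absolute constant. Since $s\|v_k\|\le8^{-k-1}$, the Schur complement is $\lambda-(1-\eta)+O(s\epsilon)$.

Finally, $|\lambda-(1-\eta)|\ge\eta$, while the error term is smaller than $\eta$ when $C_0$ is large. So none of the closed-loop matrices has an eigenvalue with $|\lambda|\ge1$. ∎
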